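# Stokes Constraints for the Volumes of Invariant Sets and Regions of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stokes constraints accelerate the moment-Sum-of-Squares computation of volumes, but they use an equation for the boundary of the set. We construct such constraints for the maximal positively invariant set and the region of attraction of an autonomous polynomial system, where no such equation is available. The state constraint is a compact polynomial superlevel set with nonsingular boundary, and the target is open and positively invariant. For every such system, the resulting semidefinite programs give upper bounds that converge to the volume of the invariant set, and lower bounds that converge to the volume of the region of attraction.

The gap between the bounds decays geometrically in the degree for every planar system that satisfies the classical structural stability conditions and whose attractors lie in the target. The same holds in any dimension when, apart from hyperbolic repellers, the separating trajectories lie on a normally repelling analytic hypersurface in nondegenerate contact with the constraint boundary. Polynomial majorants of the indicator function, on which earlier programs rest, cannot achieve such a rate.

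## 1 Introduction

Let $\phi_t$ be the flow of a polynomial vector field $f$ on $\mathbb R^n$, $n\ge2$, and let $K$ be a compact set of admissible states.

**Problem 1.** Compute certified bounds on the volume of the maximal positively invariant set
$$M=\{x:\ \phi_t(x)\in K\text{ for all }t\ge0\}.$$

Regions of attraction under state constraints, basins of multistable systems and global attractors all lead to Problem 1. The volume of a basin is a standard measure of robustness to large perturbations [14].

The moment-Sum-of-Squares (SOS) hierarchy bounds the volume of a semialgebraic set by integrating a polynomial majorant of its indicator function [2]. This idea has been applied to regions of attraction [9], invariant sets [10, 11] and attractors [12]. The indicator is discontinuous, so convergence is slow.

For a set given by polynomial inequalities, redundant constraints from Stokes' theorem improve matters considerably [3, 4]. Logarithmic rates for the indicator program were proved in [5], and algebraic rates, with and without Stokes constraints, in [6]. Recent work treats quasi-homogeneous sublevel sets [7] and exact certification [8]. All these uses of Stokes' theorem start from the equation of the boundary. Miller, Meroni, Tacchi and Velasco [1] carried them over to slice-volumes, and recorded as an open problem the construction of Stokes constraints that sharpen convergence for dynamical systems.

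The difficulty is that $\partial M$ is unknown and usually transcendental. Even for a structurally stable planar system it can spiral onto a limit cycle and have infinite length. This paper solves the problem for autonomous systems over an infinite horizon. Its results are:

- A Stokes inequality for $M$ whose hypotheses are linear SOS conditions, and which needs no regularity of $\partial M$ (Theorem 4.1).
- Upper and lower hierarchies that are valid at every degree and converge for every polynomial field, given a nonsingular constraint and an invariant target (Theorem 5.4).
- Geometric convergence of both hierarchies under the dynamical assumptions A3–A5 below. If $M$ has positive volume, the error of the upper bound at order $k$ is $e^{-\Theta(k)}$ (Theorem 5.5).
- Verification of A3–A5 for structurally stable planar systems with attractors in the target, and for a class of systems in any dimension whose saddles have one unstable direction (Corollaries 6.1 and 6.2).

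I am not aware of an earlier geometric rate for a dynamical volume program. Controlled systems are not treated.

Several ingredients come from earlier work. The multiplier $\rho$ below is a density in the sense of Rantzer [13], and $v$ is a discounted certificate as in [10]. Here $v$ locates the boundary of $M$ instead of $M$ itself. The proofs use Ehrenpreis cutoffs [15, §1.4], truncation of smooth sums of squares as in [16], Chebyshev certificates as in [17], and the duality between invariant measures and auxiliary functions [18].

Section 2 fixes notation. Section 3 proves the Stokes formulas, and Section 4 turns them into semidefinite programs. Section 5 proves convergence. Section 6 gives classes of systems and examples, Section 7 gives extensions, and Section 8 concludes. Appendices A and B contain the approximation arguments, and Appendix C proves the corollaries.

## 2 Preliminaries

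### 2.1 Notation

The closed unit ball of $\mathbb R^n$ is $B$, and $\omega$ is the volume of the unit ball of $\mathbb R^{n-1}$. The indicator of a set $L$ is $I_L$. The Lie derivative is $\mathcal Lv=f\cdot\nabla v$. Analytic means real analytic.

For a set $Z=\{g_1\ge0,\dots,g_s\ge0\}$, put $g_0=1$. The cone $\Sigma[Z]_{\le2k}$ consists of the sums $\sum_{i\ge0}\sigma_ig_i$ with each $\sigma_i$ SOS and $\deg\sigma_ig_i\le2k$. An equation counts as two inequalities, and every description includes $1-|x|^2\ge0$. By Putinar's theorem [19], a polynomial that is positive on $Z$ lies in $\Sigma[Z]_{\le 2k}$ for some $k$.

### 2.2 Indicator Programs

The following elementary bound shows what has to be overcome. Let $M\subset\operatorname{int}B$ be compact with positive volume. If $w\ge I_M$ on $B$ and $\deg w\le2k$, then
$$\int_Bw-\operatorname{Vol}(M)\ge c\,k^{-2},\tag{1}$$
where $c>0$ depends only on $M$.

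Indeed, on each line parallel to the first axis that meets $M$, the last point of $M$ is followed by a segment of fixed length $\delta$ in $B\setminus M$. Expansion in Legendre polynomials shows that $w$ has integral at least $\delta/(2k+1)^2$ on this segment. Fubini's theorem gives (1).

## 3 Stokes Formulas for Invariant Sets

### 3.1 Assumptions and Supports

Two assumptions hold throughout.

- **A1.** $K=\{g\ge0\}$ is a nonempty compact subset of $\operatorname{int}B$, where $g$ is a polynomial with $\nabla g\ne0$ on $\{g=0\}$.
- **A2.** The target $T=\bigcup_j\{\tau_j<0\}$, given by finitely many polynomials, is a positively invariant subset of $K$.

Typically $T$ is a union of Lyapunov sublevel sets around known attractors. It may be empty. The outer normal of $K$ is $\mathbf n=-\nabla g/|\nabla g|$. The programs use the following sets.

| Set | Description | Meaning |
|---|---|---|
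| $Y$ | $g\ge0$, all $\tau_j\ge0$ | $K\setminus T$ |
| $\Gamma$ | $g=0,\ \mathcal Lg\ge0$ | inflow boundary |
| $G$ | $g=\mathcal Lg=0,\ \mathcal L^2g\ge0$ | grazing points |

Let $S$ be the set of $x\in Y$ whose trajectory stays in $Y$ forever, or stays in $Y$ until it reaches $G$. In particular $G\subset S$.

The *region of attraction* is $M_0=M\setminus S$. It consists of the points of $M$ whose trajectory enters $T$ and never meets $G$.

**Lemma 3.1.** The set $M_0$ is open relative to $K$. For $L\in\{M_0,M\}$:

1. $L\cap\partial K\subset\Gamma$;
2. the boundary of $L$ relative to $K$ lies in $S$;
3. $I_L$ is constant along every orbit arc contained in $K\setminus G$.

*Proof.* Statement 1 is immediate, and statement 3 follows from the definitions and the invariance of $T$.

A trajectory that stays in $K$ can touch $\partial K$ at a positive time only in $G$. If it starts on $\partial K\setminus G$, then $\mathcal Lg>0$ at its initial point. So for $x\in M_0$, the trajectories of all nearby points of $K$ remain in $\operatorname{int}K$ at positive times and enter the open set $T$. Hence $M_0$ is relatively open. Since $M$ is closed, the relative boundary of $L$ lies in $M\setminus M_0\subset S$. ∎

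### 3.2 Two Stokes Formulas

For a $C^1$ field $U$, define its flux through the unknown part of the boundary as
$$\Phi_L(U)=\int_L\nabla\cdot U\,dx-\int_{L\cap\partial K}U\cdot\mathbf n\,d\mathcal H^{n-1},$$
and put
$$\kappa_k=n\,\omega\,(4k+\deg g).$$

**Lemma 3.2.** Let $L\in\{M_0,M\}$.

(a) $\Phi_L(\rho f)=0$ for every $C^1$ function $\rho$.

(b) $\Phi_L(u)=0$ for every $C^1$ field $u$ that vanishes on $S$.

(c) If $u$ is a polynomial field of degree at most $2k$ whose components satisfy $|u_i|\le\varepsilon$ on $S$, then $|\Phi_L(u)|\le\kappa_k\varepsilon$.

Part (c) says that polynomials of degree $2k$ see a perimeter of size $O(k)$, whatever the true perimeter is. This matters because a nonzero polynomial cannot vanish on a Zariski dense set $S$.

*Proof.* (a) Suppose first that $\rho$ has compact support in $\operatorname{int}K$. By Lemma 3.1, the integral $\int_L(\rho\circ\phi_t)\det D\phi_t$ is constant for small $t$. Its derivative at $0$ is $\Phi_L(\rho f)$.

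Next let $\rho$ be supported in a small flow box around a boundary point where $\mathcal Lg\ne0$. In the coordinates $(x,t)\mapsto\phi_t(x)$, $x\in\partial K$, the set $L$ is the product of $L\cap\partial K$ with a half-interval. Integration in $t$ gives the claim. By a partition of unity, (a) holds whenever $\rho$ vanishes near $\{g=\mathcal Lg=0\}$.

For general $\rho$, apply the first case to $\rho\,\vartheta(g/\delta)$, where $\vartheta$ is smooth, vanishes near $(-\infty,0]$ and equals $1$ on $[1,\infty)$. This gives
$$\int_L\vartheta(g/\delta)\,\nabla\cdot(\rho f)=-\delta^{-1}\int_L\vartheta'(g/\delta)\,\rho\,\mathcal Lg .$$
The layer $\{0\le g\le\delta\}$ has volume $O(\delta)$. Letting $\delta\to0$ yields
$$|\Phi_L(\rho f)|\le C\sup_{\partial K}|\rho\,\mathcal Lg|,$$
with $C$ independent of $\rho$. Multiplying $\rho$ by a cutoff equal to $1$ near $\{g=\mathcal Lg=0\}$ leaves the left side unchanged, and can make the right side arbitrarily small.

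(b, c) Take $\varepsilon=0$ in case (b). Let $\varepsilon'>\varepsilon$, and let $\bar u_i$ be the truncation of $u_i$ to $[-\varepsilon',\varepsilon']$. The difference $u_i-\bar u_i$ vanishes near the relative boundary of $L$, so $(u_i-\bar u_i)I_L$ is Lipschitz on $K$. The divergence theorem on $K$ gives $\Phi_L(u-\bar u)=0$. Therefore
$$|\Phi_L(u)|\le\sum_i\Big(\int_{K\cap\{|u_i|<\varepsilon'\}}|\partial_iu_i|+\varepsilon'\int_{\partial K}|\mathbf n_i|\Big).\tag{2}$$
In case (b) the right side tends to $0$ with $\varepsilon'$, because $\nabla u_i=0$ almost everywhere on $\{u_i=0\}$.

In case (c), consider a line parallel to the $i$th axis. It splits into at most $2k$ intervals on which $u_i$ is monotone, so the variation of $\bar u_i$ along it is at most $4k\varepsilon'$. It meets $\partial K$ in at most $\deg g$ points. The projection of $K$ along this axis has volume at most $\omega$. By Fubini's theorem and the area formula, (2) is at most $\kappa_k\varepsilon'$. Let $\varepsilon'\downarrow\varepsilon$. ∎

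## 4 Semidefinite Programs

### 4.1 SOS Programs

A *Stokes pair of order $k$* is a pair $(U,\varepsilon)$ with $\varepsilon\ge0$ and $U=\rho f+u$, for which the polynomials $\rho,u_1,\dots,u_n$ and some polynomial $v$ have degree at most $2k$ and satisfy
$$\begin{aligned}
-U\cdot\nabla g&\in\Sigma[\Gamma]_{\le2k}, &\qquad \varepsilon+v\pm u_i&\in\Sigma[Y]_{\le2k}\quad(1\le i\le n),\\
\mathcal Lv-v&\in\Sigma[Y]_{\le2k}, & -v&\in\Sigma[G]_{\le2k}.
\end{aligned}\tag{3}$$

**Problem 2.** Over all Stokes pairs of order $k$ and all polynomials $w$, compute
$$V_k^+=\inf\Big\{\int_Bw+\kappa_k\varepsilon:\ \ w\in\Sigma[B]_{\le2k},\ \ w-1-\nabla\cdot U\in\Sigma[K]_{\le2k}\Big\},\tag{4}$$
$$V_k^-=\sup\Big\{\int_Bw-\kappa_k\varepsilon:\ \ -w\in\Sigma[B\setminus T]_{\le2k},\ \ 1-\nabla\cdot U-w\in\Sigma[K]_{\le2k}\Big\}.\tag{5}$$

Both are semidefinite programs. Their data are $f$, $g$, the $\tau_j$ and the moments of the ball.

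**Theorem 4.1.** Under A1 and A2, every Stokes pair of order $k$ satisfies
$$\int_L\nabla\cdot U\ge-\kappa_k\varepsilon\qquad\text{for }L\in\{M_0,M\}.\tag{6}$$
Consequently, for every $k\ge1$,
$$0\le V_k^-\le\operatorname{Vol}(M_0)\le\operatorname{Vol}(M)\le V_k^+\le\operatorname{Vol}(B).$$

*Proof.* While a trajectory stays in $Y$, we have $v(x)\le e^{-t}v(\phi_tx)$. Since $v$ is bounded on $Y$ and nonpositive on $G$, it is nonpositive on $S$. Thus $|u_i|\le\varepsilon$ on $S$. Also $U\cdot\mathbf n\ge0$ on $\Gamma$. Lemmas 3.1 and 3.2 now give (6).

A feasible point of (4) satisfies
$$\int_Bw\ge\int_M(1+\nabla\cdot U)\ge\operatorname{Vol}(M)-\kappa_k\varepsilon.$$
Since $T\subset M_0$, a feasible point of (5) satisfies
$$\int_Bw\le\int_{M_0}(1-\nabla\cdot U)\le\operatorname{Vol}(M_0)+\kappa_k\varepsilon.$$
For the outer bounds take the zero Stokes pair, with $w=0$ in (5) and $w=1$ in (4). ∎

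### 4.2 Measure Form

The proofs do not use the moment side, but it explains the construction. The Lagrangian dual of (4) maximizes the mass of a measure $\mu$ on $K$ that is dominated by Lebesgue measure. It involves further measures $\nu$ on $\Gamma$, $\zeta$ on $G$, and $\sigma_i^\pm,\xi$ on $Y$, all through truncated moments. With $\sigma=\sum_i(\sigma_i^++\sigma_i^-)$, its constraints are
$$\begin{aligned}
\langle\nabla\cdot(\rho f),\mu\rangle+\langle\rho\,\mathcal Lg,\nu\rangle&=0,\\
\langle\nabla\cdot u,\mu\rangle+\langle u\cdot\nabla g,\nu\rangle&=\textstyle\sum_i\langle u_i,\sigma_i^+-\sigma_i^-\rangle,\\
\langle v-\mathcal Lv,\xi\rangle+\langle v,\zeta\rangle&=\langle v,\sigma\rangle,\qquad\langle1,\sigma\rangle\le\kappa_k .
\end{aligned}$$
The first line says that $f$ is tangent to the unknown boundary. The second is Stokes' formula. In the third, a Liouville equation takes the place of the missing support constraint on the boundary measure.

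### 4.3 Computational Complexity

Every polynomial in (3)–(5) has $n$ variables. The number of Gram matrices is independent of $k$, and each has size at most $\binom{n+k}{n}$. Under the hypotheses of Theorem 5.5 below, an enclosure of width $\delta$ for a fixed system therefore needs matrices of size $O(\log^n(1/\delta))$. By (1), an indicator program needs degree at least a constant times $\delta^{-1/2}$.

## 5 Convergence

### 5.1 Tame Sequences

Analytic functions can be approximated by polynomials at a geometric rate, but they cannot be cut off. The following class allows both operations.

**Definition.** A sequence $F=(F_m)$ of smooth functions on an open set is *tame* if every point has a neighborhood and a constant $A\ge1$ such that, on this neighborhood,
$$|\partial^\alpha F_m|\le A^m\,\alpha!\qquad\text{for }m\ge A,\ |\alpha|\le m/A.\tag{7}$$
For tame $F$, write $F\succeq0$ if every point has a neighborhood on which
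$$F_m=\int\sigma_{m,s}^2\,d\pi(s).$$
Here $\pi$ is a finite measure, and the smooth functions $\sigma_{m,s}$ are measurable in $s$ and satisfy (7) with a common $A$.

The index $m$ is usually omitted. Identities are meant for all large $m$. Neighborhoods, and compact sets containing supports, are always independent of $m$.

**Lemma 5.1.**

(a) Tame sequences form an algebra containing the analytic functions and the constants $e^{cm}$. It is closed under differentiation, analytic substitutions in the argument, and integration of some variables over a compact set against a finite measure.

(b) Squares of tame sequences and positive analytic functions are $\succeq0$. This property is preserved by sums, products, and the substitutions and integrations in (a).

(c) If $F$ is tame, then near any point $A^m-F\succeq0$ for all sufficiently large $A$.

(d) If finitely many open sets $O_a$ cover a compact set, there are $\psi_a\succeq0$, compactly supported in $O_a$, such that $1-\sum\psi_a$ is $\succeq0$ and vanishes near that set.

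(e) For $r<r'$ there is a *step* $\theta$ on $\mathbb R$, equal to $1$ on $(-\infty,r]$ and to $0$ on $[r',\infty)$, with $\theta,\ 1-\theta,\ -\theta'\succeq0$.

*Proof.* See Appendix A. ∎

Write $J_t=\det D\phi_{-t}$. The next lemma moves mass along the flow.

**Lemma 5.2.** Let $F\succeq0$ be supported in a compact set $C$, and let $O,O'$ be open. Suppose that the trajectory of each point of $C$ reaches $O'$ while staying in $O$. Then
$$\nabla\cdot(\varrho f)=F-F'$$
for some $\varrho,F'\succeq0$ compactly supported in $O$ and $O'$ respectively.

*Proof.* By Lemma 5.1(d) and continuity of the flow, we may split $F$ into finitely many pieces and assume that a single time $t_0$ works for the whole support. The density $P_t=(F\circ\phi_{-t})J_t$, extended by zero, is $\succeq0$ jointly in $(x,t)$ for $t$ near $[0,t_0]$. It solves $\partial_tP_t+\nabla\cdot(P_tf)=0$. Take $\varrho=\int_0^{t_0}P_t\,dt$ and $F'=P_{t_0}$. ∎

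Call $U_1=\rho f+u$ *admissible* if $\rho$ and $u$ are tame on $\mathbb R^n$ and there is a tame $v$ on $\mathbb R^n$ with the following local properties:

- **(T1)** Near each point of $\partial K$, $U_1\cdot\nabla g$ is a tame multiple of $g$.
- **(T2)** Near each point of $Y$, $\mathcal Lv-v\succeq0$ and $e^{-m}+v\pm u_i\succeq0$.
- **(T3)** Near each point of $G$, $v$ is a combination of $g$ and $\mathcal Lg$ with tame coefficients.

**Proposition 5.3.** Let $U_1$ be admissible. Suppose that $1+\nabla\cdot U_1=F_1+F_2$ on $\mathbb R^n$, where $F_1,F_2\succeq0$ and $F_1$ has compact support. Let $a\in\mathbb R$.

(a) If $F_2$ vanishes near $M$ and $\int F_1\le a$, then $V_k^+\le a+Ce^{-ck}$.

(b) If $F_1$ is compactly supported in $M_0\cap\operatorname{int}K$ and $\int F_1\ge a$, then $V_k^-\ge a-Ce^{-ck}$.

The constants $C,c>0$ are independent of $k$.

*Proof.* See Appendix B. ∎

### 5.2 Convergence for Every Polynomial System

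**Theorem 5.4.** Under A1 and A2, $V_k^+\to\operatorname{Vol}(M)$ and $V_k^-\to\operatorname{Vol}(M_0)$.

*Proof.* Apply Proposition 5.3 with $U_1=0$, $F_1=\psi$ and $F_2=1-\psi$, where $\psi$ is a cutoff from Lemma 5.1(d).

For (a), let $\psi=1$ near $M$, with support in an open set of volume at most $\operatorname{Vol}(M)+\delta$. For (b), let $\psi$ be supported in the open set $M_0\cap\operatorname{int}K$ and equal to $1$ on a compact set of volume at least $\operatorname{Vol}(M_0)-\delta$. Let $k\to\infty$, then $\delta\to0$, and use Theorem 4.1. ∎

### 5.3 Geometric Convergence

A *repeller* is an equilibrium whose eigenvalues all have positive real part, or a periodic orbit whose nontrivial multipliers all have modulus greater than one. The rate needs three more assumptions.

- **A3.** There are a finite union $R\subset\operatorname{int}K$ of repellers, an open set $\Omega$ with $Y\setminus R\subset\Omega\subset\mathbb R^n\setminus R$, and a nonsingular analytic hypersurface $W$, closed in $\Omega$ and tangent to $f$, such that $S\subset R\cup W$.
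- **A4.** With $\mathbf e$ a unit normal of $W$, every invariant probability measure $\pi$ with compact support in $W\cap Y$ satisfies $\int\mathbf e^TDf\,\mathbf e\,d\pi>0$.
- **A5.** $\mathcal L^2g>0$ on $G$, and $W$ is transversal to $\partial K$ outside $G$.

Either $R$ or $W$ may be empty. Nothing is assumed about the way $W$ accumulates on $R$, and neither set is an input to Problem 2.

**Theorem 5.5.** Under A1–A5 there are $C,c>0$ such that
$$V_k^+-V_k^-\le Ce^{-ck}\qquad\text{for all }k\ge1.$$
If $\operatorname{Vol}(M)>0$, there is also $C'$ with $V_k^+-\operatorname{Vol}(M)\ge e^{-C'k}$ for all $k\ge1$.

*Proof.* We build an admissible $U_1$ such that $F=1+\nabla\cdot U_1$ is $\succeq0$ and vanishes near the compact set
$$Z=R\cup(W\cap Y)\cup\partial K\ \supset\ S\cup\partial K.$$
In other words, Lebesgue mass is pushed away from $Z$ without crossing it. The function $FI_M$ is then tame, although $I_M$ is discontinuous.

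**Step 1: clearing the repellers.** Near $R$, the function $d^2=\operatorname{dist}(\cdot,R)^2$ is analytic and decays exponentially along the backward flow. For large $t_0$, the analytic function $\ell=\int_0^{t_0}d^2\circ\phi_{-t}\,dt$ is comparable to $d^2$ near $R$, and
$$\mathcal L\ell=d^2-d^2\circ\phi_{-t_0}>0\quad\text{off }R.$$
For small $r$, let $\chi_r=\theta(\ell)$, extended by zero, where $\theta$ is a step on $(r,2r)$. Then $\chi_r$, $1-\chi_r$ and $-\mathcal L\chi_r$ are all $\succeq0$. The support of $\chi_r$ shrinks to $R$ as $r\to0$.

Near $R$ put $\rho_0=\int_0^\infty J_t\,dt>0$. It satisfies
$$\rho_0=\int_0^sJ_t\,dt+J_s\cdot(\rho_0\circ\phi_{-s}).\tag{8}$$
We check that $\rho_0$ is finite and analytic. At a repelling equilibrium, the backward flow contracts a complex ball, in a suitable norm, on which $\operatorname{Re}\nabla\cdot f$ has a positive lower bound. The integral converges uniformly there.

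At a repelling cycle, take a transversal section and let $s$ in (8) be the backward return time. Then (8) reads $\rho_0=a_0+a_1\cdot(\rho_0\circ\Theta)$, with $a_0,a_1$ and the return map $\Theta$ analytic. On the cycle, $a_1$ is the reciprocal of the product of the multipliers. So $\Theta$ contracts a small complex ball on which $\sup|a_1|<1$. Splitting the integral at the return times expresses $\rho_0$ on the section as a uniformly convergent series of holomorphic functions. Equation (8) extends analyticity to a neighborhood of the cycle.

Differentiating (8) at $s=0$ gives $\nabla\cdot(\rho_0f)=1$. Start with $U_1=-\chi_r\rho_0f$, where $r$ is small enough that the support lies in $\operatorname{int}K$. Then
$$F=1-\chi_r-\rho_0\,\mathcal L\chi_r\succeq0,$$
and $F$ vanishes near $R$.

**Step 2: a local operation.** Take analytic coordinates $(y,z)$ on a box $|y|,|z|<3r_0$, in which Lebesgue measure is $\beta\,dy\,dz$. Consider either
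$$y\in\mathbb R,\qquad E=y\,\partial_y,\qquad\delta_sy=sy,\qquad b=1,$$
or
$$y\in\mathbb R^2,\qquad E=y_1\partial_{y_1}+2y_2\partial_{y_2},\qquad\delta_sy=(sy_1,s^2y_2),\qquad b=3.$$
Given $F\succeq0$, set
$$a=\beta^{-1}\int_0^1(\beta F)(\delta_sy,z)\,s^{b-1}\,ds\succeq0.$$
Then $\nabla\cdot(aE)=\beta^{-1}(E+b)(\beta a)=F$.

Let $\chi=\theta(|y|^2)\theta(|z|^2)$, with $\theta$ a step on $(r_0^2,4r_0^2)$. Both $1-\chi$ and $-E\chi$ are $\succeq0$. Adding $-\chi aE$ to $U_1$ replaces $F$ by
$$(1-\chi)F-a\,E\chi\succeq0.$$
The new $F$ vanishes on the smaller box $|y|,|z|<r_0$. If the old $F$ vanished near a point of $\{y=0\}$, or near a point outside the large box, then so does the new one.

**Step 3: clearing the rest of $Z$.** Apply Step 2 in three rounds. In each round the points not yet cleared form a compact set, so finitely many boxes suffice.

*Round 1: $G$.* Near a point of $G$, the hypersurface $\{\mathcal Lg=0\}$ is transversal to $f$ by A5, and $g$ restricts to a submersion on it. For $\xi$ in this hypersurface,
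$$g(\phi_t\xi)=g(\xi)+t^2c_0(t,\xi),\qquad c_0>0.$$
Take $y_1=t\sqrt{c_0}$ and $y_2=g(\xi)$, and complete $y_2$ to coordinates $(y_2,z)$ of $\xi$. Then
$$g=y_2+y_1^2,\qquad f=c_1\partial_{y_1}\ \text{ with }c_1>0,\qquad G=\{y=0\}.\tag{9}$$
Since $W$ contains $G$ and is tangent to $f$, it equals $\{y_2=0\}$ in a small box contained in $\Omega$. Use the second form of $E$. It satisfies $Eg=2g$ and $E=(y_1/c_1)f+2y_2\partial_{y_2}$.

*Round 2: $W\cap Y$.* Use boxes in $\Omega\setminus G$ in which $W=\{y=0\}$, and the first form of $E$. By A5, each box can be chosen either inside $\operatorname{int}K$ or with $g$ among the coordinates $z$. In the latter case $Eg=0$.

*Round 3: $\partial K$.* Use boxes in $\Omega\setminus W$ with $y=g$. Here $Eg=g$.

By the last sentence of Step 2, no operation disturbs a cleared point of $R$, of the set currently being treated, or of a set treated earlier. So the final $F\succeq0$ vanishes near $Z$. The final field $U_1=\rho f+u$ satisfies (T1). Its part $u$ is compactly supported in $\Omega$, and near each point of $W$ it is a tame multiple of a local equation of $W$.

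**Step 4: a function that grows along the flow.** Cover $\Omega$ by open sets carrying analytic equations $h_a$ of $W$ with $\nabla h_a\ne0$ on $W$. Take $h_a=1$ on sets that miss $W$. The functions $\log(h_a^2/h_b^2)$ form an analytic cocycle. The sheaf of analytic functions on an open subset of $\mathbb R^n$ has vanishing first cohomology [20]. Hence there is an analytic $H$ on $\Omega$ that is locally a positive analytic multiple of $h_a^2$.

Locally write $H=h^2$, where $h$ is an equation of $W$ near points of $W$ and is positive near other points. Since $f$ is tangent to $W$, the quotient $\Lambda=\mathcal LH/H$ is analytic on $\Omega$. Differentiating $\mathcal Lh=\frac12\Lambda h$ in the normal direction, and using $\Delta H=2|\nabla h|^2$ on $W$, gives
$$\Lambda=2\,\mathbf e^TDf\,\mathbf e+\mathcal L\log\Delta H\qquad\text{on }W.\tag{10}$$

Choose $r_1$ so small that $\chi_{r_1}$ vanishes near the support of $u$. Let $Y'=Y\setminus\{\ell<r_1\}$, a compact subset of $\Omega$. The invariant probability measures on $Y'$ form a weakly compact set, possibly empty. Each is supported in $S\setminus R\subset W$. By A4 and (10), there is an integer $N\ge1$ with $\int(N\Lambda-1)\,d\pi>0$ for all of them.

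It follows that some polynomial $q$ satisfies
$$\mathcal Lq+N\Lambda-1>0\qquad\text{on }Y'.\tag{11}$$
Otherwise the Hahn–Banach theorem gives a probability measure $\pi$ on $Y'$ with $\int(N\Lambda-1)\,d\pi\le0$ and $\int\mathcal Lq\,d\pi=0$ for all polynomials $q$. The second identity extends to all $q\in C^1$. Cut off $f$ outside $B$ and apply it to $q\circ\phi_t$. This shows that $\pi$ is invariant, a contradiction.

**Step 5: the certificate $v$.** Near $Y$ define
$$v_0=(1-\chi_{r_1})\,e^qH^N,$$
and extend it to $\mathbb R^n$ with a cutoff. It vanishes near each point of $Y\setminus Y'$. Near points of $Y'$, (11) gives
$$\mathcal Lv_0-v_0=e^qH^N\big[(1-\chi_{r_1})(\mathcal Lq+N\Lambda-1)-\mathcal L\chi_{r_1}\big]\succeq0.$$

Near a point of $Y$ in the support of $u$, write $u_i=h\,\tilde u_i$ with $\tilde u_i$ tame. For large $A$, Lemma 5.1(c) gives
$$A^mv_0-u_i^{2N}=e^qh^{2N}\big(A^m-e^{-q}\tilde u_i^{2N}\big)\succeq0.$$
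Near the other points of $Y$, the left side is $A^mv_0\succeq0$. By compactness one $A$ works on all of $Y$.

Put $\varepsilon=e^{-m}$, $v=\varepsilon^{1-2N}A^mv_0$ and $s=u_i/\varepsilon$. Then
$$\varepsilon+v\pm u_i=\varepsilon\,(1\pm s+s^{2N})+\varepsilon^{1-2N}\big(A^mv_0-u_i^{2N}\big)\succeq0,$$
because $1\pm s+s^{2N}$ is a nonnegative univariate polynomial, hence SOS. This proves (T2). Near $G$, (9) shows that $v$ is a tame multiple of $y_2=g-(\mathcal Lg)^2/(4c_1^2)$. This proves (T3).

**Step 6: the rate.** Since $F$ vanishes near $Z\supset\partial M$, both $F_1=FI_M$ and $F_2=F-F_1$ are $\succeq0$. The first is compactly supported in $M_0\cap\operatorname{int}K$, and the second vanishes near $M$. Moreover $u=0$ on $S$ and $U_1\cdot\mathbf n=0$ on $\partial K$. Lemma 3.2(a, b) therefore gives
$$\int F_1=\int_M(1+\nabla\cdot U_1)=\operatorname{Vol}(M).$$
Both parts of Proposition 5.3 apply with $a=\operatorname{Vol}(M)$, which proves the first claim.

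**Step 7: sharpness.** The set $K$ lies in a ball of radius $r_2<1$. So the proof of Lemma 3.2(c) gives (6) with $r_2^{n-1}\kappa_k$ in place of $\kappa_k$. A feasible point of (4) with cost $\gamma$ thus satisfies
$$\gamma-\operatorname{Vol}(M)\ge\int_{B\setminus K}w+(1-r_2^{n-1})\kappa_k\varepsilon.$$
Expand $w$ in the Legendre polynomials of a fixed cube in $B\setminus K$. Since $w\ge0$ on $B$, this gives $\int_Bw\le e^{C_1k}\int_{B\setminus K}w$. The right side above is therefore at least $e^{-C_2k}\gamma\ge e^{-C_2k}\operatorname{Vol}(M)$. ∎

## 6 Hyperbolic Systems and Examples

### 6.1 Planar Systems

A *tangency* is a point where $g=\mathcal Lg=0$.

**Corollary 6.1.** Let $n=2$, assume A1 and A2, and suppose that:

1. $K$ contains finitely many equilibria and periodic orbits, all hyperbolic and contained in $\operatorname{int}K$;
2. $\mathcal L^2g\ne0$ at every tangency;
3. no nontrivial orbit arc in $K$ runs from a saddle or tangency to a saddle or tangency;
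4. the attracting equilibria and periodic orbits in $K$ lie in $T$.

Then the conclusions of Theorem 5.5 hold.

Conditions 1–3 are the classical conditions for structural stability in a planar region [21]. They allow saddles, unstable foci, limit cycles and active state constraints.

### 6.2 Higher Dimensions

**Corollary 6.2.** Assume A1, A2 and $G=\varnothing$. Suppose that $\operatorname{int}Y$ contains a finite family of hyperbolic equilibria and periodic orbits, each a repeller or a saddle with exactly one unstable direction. Suppose that every trajectory staying in $Y$ converges to a member of this family, and that $Y$ contains no homoclinic or heteroclinic orbit between the saddles. Then the conclusions of Theorem 5.5 hold.

Both corollaries are proved in Appendix C.

### 6.3 Reversed Van der Pol Oscillator

Rescale so that the limit cycle and the region inside it lie in $\operatorname{int}K$. Let $T$ be a Lyapunov ellipse around the origin. Then $\partial M$ is the cycle, which is a repeller and is not algebraic [22], and $M_0=\operatorname{int}M$. Steps 1 and 6 of the proof suffice, with $u=v=0$. Both bounds converge geometrically, with no condition on tangencies.

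### 6.4 Tilted Double Well

Let $\dot x_1=x_2$ and $\dot x_2=x_1-x_1^3+b-\gamma x_2$, with $\gamma>0$ and $27b^2<4$. There are two hyperbolic sinks and one saddle. The energy
$$\mathcal E=\tfrac12x_2^2+\tfrac14x_1^4-\tfrac12x_1^2-bx_1$$
decreases along nonconstant orbits, which excludes cycles and homoclinic orbits. The proper polynomial $\mathcal E+\frac\gamma2x_1x_2+\frac{\gamma^2}4x_1^2$ has Lie derivative $-\frac\gamma2(x_2^2+x_1^4-x_1^2-bx_1)$. So its large sublevel sets are positively invariant, with boundary transversal to $f$.

Let $K$ be such a set minus a small open Lyapunov ellipse around one sink, and let $T$ be such an ellipse around the other. After rescaling, Corollary 6.1 applies. The area of the second basin within the sublevel set is enclosed at a geometric rate.

## 7 Extensions

### 7.1 Moments

Replace the constant $1$ in (4) and (5) by a polynomial $p$ that is positive on $\mathbb R^n$. Theorems 4.1, 5.4 and 5.5 then hold with $\int_Lp$ in place of $\operatorname{Vol}(L)$. In the proofs, the initial density is $p$, and $\rho_0=\int_0^\infty(p\circ\phi_{-t})J_t\,dt$.

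Every polynomial $q$ equals $(1+q+q^2)-(1+q^2)$. So under A1–A5, each moment of $M$ is enclosed at a geometric rate.

### 7.2 Global Attractors

If $K$ is positively invariant, its global attractor $\bigcap_{t\ge0}\phi_t(K)$ is the set $M$ for the field $-f$. The results apply to it when the assumptions hold for $-f$.

## 8 Conclusion

Stokes constraints can be imposed on an invariant set without knowing its boundary. The vector field supplies a tangent direction, a discounted certificate locates the boundary, and the degree of the test field replaces a bound on the perimeter. The resulting bounds converge under A1 and A2, and do so geometrically under A1–A5.

The constants in the rate depend on the system and are not made explicit. Numerical performance was not tested. No rate is claimed when A3 fails, as it can for fractal boundaries or for saddles with several unstable directions. These cases, and controlled systems, remain open.

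## Appendix A. Calculus of Tame Sequences

This appendix proves Lemma 5.1 for functions of $d$ variables.

**(a)** Condition (7) bounds the Taylor coefficients of order at most $m/A$ by $A^m$, and it weakens as $A$ grows. A coefficient of a product is a sum of at most $2^{|\alpha|}$ products of coefficients. Differentiation shifts the order by one and multiplies a coefficient by at most $m$. Sums, integrals and exponential constants are immediate. Analytic functions are tame by Cauchy's estimates.

For substitutions, note that the Taylor polynomial $P$ of $F_m$ of order $\lfloor m/A\rfloor$ satisfies
$$|P|\le2^dA^m\quad\text{on the complex polydisc of radius }1/2\text{ about its center}.\tag{12}$$
An analytic map $\Psi$ sends a polydisc of locally uniform radius $r$ about $x$ into the polydisc of radius $1/2$ about $\Psi(x)$. Center $P$ at $\Psi(x)$. Then $F_m\circ\Psi$ and $P\circ\Psi$ have the same Taylor coefficients at $x$ up to order $m/A$. By Cauchy's estimates these are at most $2^dA^mr^{-|\alpha|}$.

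**(b)** A positive analytic function has an analytic square root. Sums and products correspond to disjoint unions and products of the measure spaces. For substitutions use (a), whose constants are uniform. For integration, cover the compact set by finitely many product neighborhoods carrying a representation, and partition it measurably.

**(c)** Let $A'\ge2^{d+1}A$. By (12), $\sqrt{A'^m-P}$ is holomorphic and bounded by $2A'^{m/2}$ on the polydisc. Cauchy's estimates show that $\sqrt{A'^m-F_m}$ is tame.

**(d, e)** Convolve the indicator of the ball of radius $\delta/2$ with $m$ copies of a standard mollifier of radius $\delta/(4m)$. The result is supported in the ball of radius $\delta$ and equals $1$ on the ball of radius $\delta/4$. Placing each derivative on a different factor bounds its derivatives of order $|\alpha|\le m$ by $(Cm)^{|\alpha|}\le e^{dCm}\alpha!$. After normalization we obtain a tame $\eta$, supported in the ball of radius $\delta$, with $\int\eta^2=1$.

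For a Borel set $X$, put $\psi_X(x)=\int_X\eta(x-y)^2\,dy$. Both $\psi_X$ and $1-\psi_X=\psi_{X^c}$ are $\succeq0$. For (d), take $\delta$ small and use disjoint Borel sets that cover the $2\delta$-neighborhood of the compact set and whose $\delta$-neighborhoods lie compactly in the $O_a$. For (e), take $X=(-\infty,(r+r')/2]$ and $\delta$ small. Then $-\psi_X'$ is a translate of $\eta^2$. ∎

## Appendix B. Polynomial Certificates

### B.1 Approximation Lemmas

Let $C_\alpha$ be the product Chebyshev polynomials on $Q=[-1,1]^n$. The norm $\|\sum c_\alpha C_\alpha\|=\sum|c_\alpha|$ is submultiplicative and dominates the supremum norm. Let $\Pi$ denote truncation to $|\alpha|_\infty\le Dm$.

**Lemma B.1.** Let $F$ be tame near $Q$. Then $\|F_m\|\le e^{Cm}$, and for each $a>0$ there is $D$ such that
$$\|F_m-\Pi F_m\|+\sum_i\|\partial_i(F_m-\Pi F_m)\|\le e^{-am}$$
for large $m$. The constants are uniform over families with common constants in (7).

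*Proof.* The sequence $F(\cos t_1,\dots,\cos t_n)$ is tame and periodic. Let $A$ be a constant for it, and integrate by parts $j=\lfloor m/A\rfloor$ times. For $\alpha\ne0$ this gives
$$|c_\alpha|\le2^nA^m(m/|\alpha|_\infty)^j.$$
Since $\|\partial_iC_\alpha\|=\alpha_i^2$, the left side of the claim is $O(A^m(Dm)^{n+2}D^{-j})$. This is at most $e^{-am}$ once $D$ and then $m$ are large. The polynomially many remaining coefficients are each at most $2^nA^m$, which bounds $\|F_m\|$. ∎

**Lemma B.2.** Every polynomial $p$ satisfies $\|p\|+p\in\Sigma[B]_{\le2\deg p}$.

*Proof.* It suffices to treat $1\pm C_\alpha$. We have
$$1\pm C_\alpha=\tfrac12(1\pm C_\alpha)^2+\tfrac12\sum_i\big(1-C_{\alpha_i}(x_i)^2\big)\prod_{l<i}C_{\alpha_l}(x_l)^2.$$
Each $1-C_{\alpha_i}(x_i)^2$ is $1-x_i^2$ times a square, and $1-x_i^2=(1-|x|^2)+\sum_{l\ne i}x_l^2$. ∎

**Lemma B.3.** Let $Z=\{g_1\ge0,\dots,g_s\ge0\}$ and let $F$ be tame on $\mathbb R^n$. Suppose that near each point of $Z$ we can write $F=\sum_{i\ge0}F^{(i)}g_i$ with $F^{(i)}\succeq0$. If $p_m$ are polynomials of degree $O(m)$ with $\|p_m-F_m\|\le e^{-m}$, then
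$$p_m+2e^{-m}\in\Sigma[Z]_{\le O(m)}.$$

*Proof.* Near a point outside $Z$, some $g_i$ is negative, and
$$F=\tfrac14(F+1)^2+g_i\,\frac{(F-1)^2}{-4g_i}.$$
So finitely many neighborhoods carrying a representation cover $Q$. Choose $\delta$ such that every closed ball of radius $\delta$ meeting $Q$ lies in one of them.

With $\eta$ as in Appendix A, write $F(x)=\int\eta(x-y)^2F(x)\,dy$ and insert one of these representations for each $y$. On $Q$ this gives
$$F=\sum_ig_i\int\sigma_{i,s}^2\,d\pi(s),$$
where $\pi$ is finite and the $\sigma_{i,s}$ are uniformly tame on $\mathbb R^n$.

Let $q_m=\sum_ig_i\int(\Pi\sigma_{i,s})^2\,d\pi(s)$. Integrals of positive semidefinite Gram matrices are positive semidefinite, so $q_m\in\Sigma[Z]_{\le O(m)}$. We have $\|\sigma^2-(\Pi\sigma)^2\|\le2\|\sigma\|\,\|\sigma-\Pi\sigma\|$. By Lemma B.1, a large $D$ therefore gives $\|F_m-q_m\|\le e^{-m}$. Apply Lemma B.2 to $p_m-q_m$. ∎

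### B.2 Proof of Proposition 5.3

We first construct tame solutions of (4) and (5), with $\varepsilon=e^{-m}$.

**Case (a).** Let $\psi\succeq0$ be compactly supported and equal to $1$ near $K$. A trajectory starting in $K\setminus M$ avoids $M$ up to and including its first exit time from $K$. Since $M$ is closed, the trajectory reaches $\mathbb R^n\setminus K$ without meeting $M$.

Apply Lemma 5.2 to $\psi F_2$, with $O=\mathbb R^n\setminus M$ and $O'=\mathbb R^n\setminus K$. Set $U=U_1-\varrho f$ and $w=F_1$. Then $w\succeq0$, $\int_Bw\le a$, and $w-1-\nabla\cdot U=0$ near $K$. Also
$$-U\cdot\nabla g=-U_1\cdot\nabla g+\varrho\,\mathcal Lg.$$

**Case (b).** Apply Lemma 5.2 to $F_1$, with $O=\operatorname{int}K$ and $O'=T$. Set $U=\varrho f-U_1$ and $w=F'$. Then $w$ vanishes near $B\setminus T$, $\int_Bw=\int F_1\ge a$, and $1-\nabla\cdot U-w=F_2\succeq0$. Near $\partial K$ we have $U=-U_1$.

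**Passing to polynomials.** Every tame sequence is a difference of two squares. So in both cases, (T1)–(T3) show that each constraint function satisfies the hypothesis of Lemma B.3 on its set.

Write $U=\rho f+u$, and replace $w,\rho,u,v$ by their truncations from Lemma B.1, with accuracy $e^{-2m}$. The constraints are affine in these functions and their first derivatives, with fixed polynomial coefficients. By Lemma B.3, each constraint holds in degree $O(m)$ after adding the constant $\delta=2e^{-m}$.

**Absorbing the constants.** By Putinar's theorem, there are constants $C_1,C_2>2$ such that, in some fixed degree,
$$C_1|\nabla g|^2-1\in\Sigma[\Gamma],\qquad C_2-2\pm C_1\partial_ig\in\Sigma[Y],\qquad C_2-1+C_1\Delta g\in\Sigma[K].$$
Make the replacements
$$v\to v-\delta,\qquad u\to u-C_1\delta\nabla g,\qquad\varepsilon\to\varepsilon+C_2\delta.$$
Replace $w$ by $w+C_2\delta$ in case (a), and by $w-C_2\delta$ in case (b). Each constraint function gains $\delta$ plus an element of its cone.

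The new point is therefore feasible at every order $k\ge D'm$, for a constant $D'$. Its cost differs from $\int_Bw$ for the tame solution by $O(\kappa_ke^{-m})$. Take $m=\lfloor k/D'\rfloor$ and recall that $\kappa_k=O(k)$. This proves the estimates for large $k$. By Theorem 4.1, enlarging $C$ covers the remaining orders. ∎

## Appendix C. Proofs of the Corollaries

We use the classical fact that hyperbolic equilibria and periodic orbits of analytic fields have analytic local stable manifolds [23].

Suppose that $W$ agrees, near a saddle with one unstable direction, with its stable manifold. At an equilibrium, $\mathbf e^TDf\,\mathbf e$ is then the unstable eigenvalue. Along a periodic orbit, the adjoint variational equation shows that its integral over a period is the logarithm of the modulus of the unstable multiplier. So A4 holds once the invariant measures on $W\cap Y$ are known to be carried by such saddles.

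### C.1 Proof of Corollary 6.1

By condition 2 the tangencies are isolated, hence finite in number, and $\mathcal L^2g>0$ on $G$. By the Poincaré–Bendixson theorem and conditions 1 and 3, every half-orbit contained in $K$ converges to an equilibrium or a periodic orbit. Let $R$ be the union of the repellers in $K$.

Continue both ends of each saddle's local stable manifold backward in time. Continue the orbit of each point of $G$ in both directions. There are three possibilities.

- The continuation meets $\partial K$. By condition 3 it crosses transversally, and we stop it just outside $K$.
- A backward continuation never meets $\partial K$. By condition 3 it converges to $R$, and we keep all of it.
- A forward continuation never meets $\partial K$. By conditions 3 and 4 it enters $T$, and we stop it inside $T$.

Let $\Omega$ be the complement of $R$ and of the finitely many stopping points. No stopping point lies in $Y$. Let $W$ be the part of these arcs in $\Omega$. Outside any neighborhood of $R$ the arcs have finite length, and two arcs can meet only by lying on the same orbit. Thus $W$ is a nonsingular analytic curve, closed in $\Omega$. It meets $\partial K$ only in $G$ or transversally, which gives A5.

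A point of $S\setminus R$ either reaches $G$, or stays in $Y$ and converges to a saddle. Before reaching $G$, its trajectory does not touch $\partial K$ at positive times. So the point lies on one of the arcs, which gives A3. The only recurrent points of $W$ are saddles. Poincaré's recurrence theorem gives A4. ∎

### C.2 Proof of Corollary 6.2

Here $S$ is the closed set of points that stay in $Y$ forever. Let $R$ be the union of the repellers in the given family.

Near a saddle, $S$ coincides with the local stable manifold. If not, there are points of $S$ tending to the saddle whose trajectories leave a fixed small neighborhood of it. Their exit times tend to infinity. A limit of their exit points lies in $S$, and its backward orbit stays in the closure of the neighborhood. So it lies on the unstable manifold of the saddle. Its forward orbit converges to a saddle, giving a forbidden connection.

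Now let $x\in S\setminus R$, and choose $t$ with $\phi_t(x)$ close to a saddle. Since $G$ is empty, the trajectory is in $\operatorname{int}K$ at positive times, and $\mathcal Lg(x)>0$ if $x\in\partial K$. Hence points $x'\in K$ near $x$ stay in $K$ up to time $t$. By the invariance of $T$, such a point belongs to $S$ exactly when $\phi_t(x')$ does. So near $x$, the set $S$ is the intersection of $K$ with an analytic hypersurface tangent to $f$ and transversal to $\partial K$.

For small $\delta>0$, put
$$W=(S\setminus R)\cup\bigcup_{0<s<\delta}\phi_{-s}(S\cap\partial K),\qquad\Omega=\mathbb R^n\setminus\big(R\cup\phi_{-\delta}(S\cap\partial K)\big).$$
The flow gives an analytic collar of $\partial K$ near the compact set $S\cap\partial K$. Therefore $W$ is a nonsingular analytic hypersurface, closed in $\Omega$, and A3 and A5 hold. Every point of $W\cap Y$ converges to a saddle, so Poincaré's recurrence theorem gives A4. ∎
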